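# Screened Connectivity Learning: Demixing Multimodal Networks from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectivity-contrastive learning (CCL) concerns a network whose $p$ nodes all show the same unknown nonlinear mixture of $d$ independent components, each with its own unknown graph. Its main theorem recovers the components from infinitely many samples when the graphs are distinct forests. We determine how many samples are needed. Under smoothness, asymmetry and correlation decay, the minimax error from $n$ samples is $M^{-\Theta(1/d)}$, where $M=\min\{np,e^n\}$. In a large network, $\Theta(d\log(1/\epsilon))$ samples are therefore necessary and sufficient for a small error $\epsilon$. This number does not grow with $p$, so the components can be learned even when only a vanishing fraction of the edges can be found. The graphs may coincide, contain cycles and have hidden nodes. For directed forests, we also recover all the graphs from the optimal order of $\log p$ samples.

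## 1 INTRODUCTION

Causal discovery presupposes that the causal variables are available. In a sensor array or a multimodal brain recording, each location often reports only a mixture of several underlying processes. The mixing must then be inverted before the interactions between locations can be interpreted. Independence of the processes does not by itself determine a nonlinear inverse (Hyvärinen and Pajunen, 1999).

Morioka and Hyvärinen (2023) obtain the missing information from the interactions themselves. Their method, connectivity-contrastive learning (CCL), guesses which pair of nodes produced a pair of observations. Their Theorem 1 states that it recovers the components in the limit of infinitely many samples. The theorem assumes a pairwise model on forests, asymmetric interactions, a rank condition that makes the forests distinct, and conditions on the trained classifier. Identifiability is known in broader models (Hälvä et al., 2021; Morioka and Hyvärinen, 2024), but again from the exact distribution.

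Networks, however, often have many nodes and few samples. Since the mixing is shared, one would like to pool all $np$ node observations. There are two obstacles. Every pair has its own unknown distribution, which is an incidental parameter problem (Neyman and Scott, 1948). Moreover, only about $p$ of the $p^2$ pairs are informative, and they cannot be located when $n\ll\log p$.

In this study, we show that pooling is possible nonetheless, and we find its limit. Put

$$M=\min\{np,\;e^n\}.$$

We prove that the minimax error $\mathcal R(n,p)$ of the recovered components satisfies

$$C^{-1}M^{-4/d}\;\le\;\mathcal R(n,p)\;\le\;C\,M^{-c/d}\qquad\text{for all }n\ge1,\ p\ge2, \tag{1}$$

where $c>0$ depends only on a regularity bound and $C$ also depends on $d$. For a fixed network, this turns consistency into a polynomial rate and removes the forest and rank conditions. For a large network, the error falls *exponentially* in $n$ until $n$ reaches the order of $\log p$. The estimator, screened connectivity learning (SCL), retains a set of pairs that may be almost entirely spurious, and weights them so that the spurious pairs cancel.

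## 2 MODEL DEFINITION

We observe $n$ independent copies of a matrix $\mathbf X\in\mathbb R^{p\times d}$, where $p,d\ge2$. Its rows $\mathbf x_a$ are indexed by the nodes. It is generated from a latent matrix $\mathbf S=(s_{aj})$ with rows $\mathbf s_a$.

**Causally Structured Latent Components** The columns of $\mathbf S$, called components, are mutually independent. In CCL, column $j$ has density proportional to

$$\prod_a\bar q_{aj}(s_{aj})\prod_{a\ne b}\exp\big(\lambda^j_{ab}\,\phi_j(s_{aj},s_{bj})\big), \tag{2}$$

with weights supported on a forest. We need this form only for graph recovery. In general, let $\rho^j_{ab}$ be the density of $(s_{aj},s_{bj})$, and measure its asymmetry by

$$A^j_{ab}(s,t)=\frac{\partial^2}{\partial s\,\partial t}\log\frac{\rho^j_{ab}(s,t)}{\rho^j_{ab}(t,s)}.$$

This function is antisymmetric, so $A^j_{ab}(s,s)=0$. Fix a regularity bound $B\ge2$. We call $(a,b)$ *$j$-directed* if

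$$\int_I\int_{-1}^1A^j_{ab}(s,t)^2\,dt\,ds\ \ge\ B^{-1}(|I|/2)^B\quad\text{for every interval }I\subset[-1,1]. \tag{3}$$

**Observation Model** We have $\mathbf x_a=\mathbf f(\mathbf s_a)$ at every node, and write $\mathbf g=\mathbf f^{-1}$. Let $\mathcal H$ be the set of $C^4$ diffeomorphisms $\mathbf h$ of $\mathbb R^d$ with $\mathbf h(0)=0$ such that the derivatives of $\mathbf h$ and $\mathbf h^{-1}$ of orders one to four have operator norm at most $B$. On the box $Q=[-1,1]^d$, the error of an arbitrary map $\mathbf h$ is

$$\operatorname{err}(\mathbf h)=\inf_{\sigma,\kappa}\ \max_j\ \sup_{\mathbf s\in Q}\big|\kappa_j\big(h_{\sigma(j)}(\mathbf f(\mathbf s))\big)-s_j\big|\ \le\ 1.$$

The infimum is over permutations $\sigma$ and continuous strictly monotone functions $\kappa_j$, which are the indeterminacies of CCL. Larger boxes are handled by rescaling.

**Illustrative Example** Let each component live on a directed forest with at least $p/2$ edges, in which a node has at most one parent and three children. Roots are standard normal. Along an edge, $s_{bj}=\lambda^j_{ab}\tanh(s_{aj})+\varepsilon_{bj}$, with independent standard normal noise and $1/2\le\lambda^j_{ab}\le2$. This is (2) with $\phi_j(s,t)=t\tanh s$.

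## 3 SCREENED CONNECTIVITY LEARNING

SCL uses a threshold $\gamma=\gamma(B)>0$ and a finite family $\mathcal F=\mathcal F(B,d)$ of functions $\mathbb R^d\to[0,1]$, both supplied by Lemma 1 in Supplementary Material A. Set

$$K=\lceil4B\rceil,\qquad\beta=\min\{\gamma^2/4,\ 1/(4B)\},\qquad\tau=M^{-\beta/(40d+6)}.$$

If $n<8K+8$, SCL returns the identity. Otherwise it has three steps.

**Screening** Take $n_1=\lfloor n/4\rfloor$ disjoint couples of samples $(\mathbf X,\mathbf X')$. Estimate $\operatorname{Cov}(F(\mathbf x_a),G(\mathbf x_b))$ by the average of

$$\tfrac12\big(F(\mathbf x_a)-F(\mathbf x_a')\big)\big(G(\mathbf x_b)-G(\mathbf x_b')\big).$$

Let $\hat{\mathcal E}$ consist of the ordered pairs $a\ne b$ for which this estimate has absolute value at least $2\gamma$ for some $F,G\in\mathcal F$.

**Weighting** From the unused samples, form $n_2=\lfloor n/(8K+8)\rfloor$ blocks, each consisting of $K+1$ quadruples. A quadruple gives each node the number

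$$r_a=\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\big(F(\mathbf x_a^1)-F(\mathbf x_a^2)\big)\big(F(\mathbf x_a^3)-F(\mathbf x_a^4)\big).$$

Let $R_a$ be the product of these numbers over the first $K$ quadruples of a block.

**Contrast** Let $[\mathbf x]$ be the rounding of $\mathbf x$ to the grid $\tau^4\mathbb Z^d$. Fix a smooth probability density $\varphi$ supported in the unit ball of $\mathbb R^{2d}$. For $\omega=(\mathbf y,\mathbf z)\in\mathbb R^{2d}$, the last quadruple of a block defines

$$\varphi_i(\omega)=\tau^{-2d}\varphi\big(\{\omega-(\mathbf h([\mathbf x_a^i]),\mathbf h([\mathbf x_b^i]))\}/\tau\big),\qquad i=1,\dots,4.$$

Write $T_{kl}[q,q']=q\,\partial_{y_k}\partial_{z_l}q'-\partial_{y_k}q\,\partial_{z_l}q'$ and $T_{kl}[q]=T_{kl}[q,q]$. Define

$$\Gamma_{ab}(\mathbf h,\omega)=\sum_{k\ne l}T_{kl}[\varphi_1,\varphi_2](\omega)\,T_{kl}[\varphi_3,\varphi_4](\omega),\qquad
\hat J(\mathbf h,\omega)=\frac1{n_2p}\sum_{\text{blocks}}\ \sum_{(a,b)\in\hat{\mathcal E}}R_aR_b\,\Gamma_{ab}(\mathbf h,\omega).$$

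Let $\Omega=\{(\mathbf y,\mathbf z):|\mathbf y|,|\mathbf z|\le B^2\sqrt d\}$. SCL returns an $\hat{\mathbf h}\in\mathcal H$ that minimizes $\sup_{\omega\in\Omega}\hat J(\mathbf h,\omega)$ to within $\tau^2$. A search in a countable dense subset of $\mathcal H$ makes this choice measurable.

Screening keeps about $p$ informative pairs and up to $p^2e^{-cn}$ spurious ones. For independent nodes, $R_aR_b$ has mean zero given the data of either node. The spurious pairs therefore contribute noise of order $pe^{-cn/2}$, against a signal of order $p$. This leads to our main result, proven in Supplementary Material A.

**Theorem 1.** *Suppose that the following hold for every component $j$.*

1. *($\mathbf f$) The demixing function $\mathbf g$ belongs to $\mathcal H$.*

2. *($\mathbf S$) The components are independent and $\mathbb E|s_{aj}|\le B$. Every $\rho^j_{ab}$ has $C^3(\mathbb R^2)$ norm at most $B$ and is at least $1/B$ on $[-1,1]^2$.*

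3. *(Asymmetry) At least $p/B$ ordered pairs are $j$-directed.*

4. *(Decay) There are symmetric coefficients $\theta^j_{ab}\in[0,1]$, with $\theta^j_{aa}=1$ and $\sum_b(\theta^j_{ab})^B\le B$ for all $a$, such that the marginal laws of component $j$ satisfy*
$$\operatorname{TV}\big(P^j_{V_1\cup V_2},\,P^j_{V_1}\otimes P^j_{V_2}\big)\le B\max_{a\in V_1,\,b\in V_2}\theta^j_{ab}$$
*for all disjoint nonempty node sets with $|V_1|+|V_2|\le4$.*

*Then there are $c=c(B)>0$ and $C=C(B,d)$ such that, for all $n\ge1$ and $p\ge2$,*

$$\mathbb E\operatorname{err}(\hat{\mathbf h})\le C\,\min\{np,e^n\}^{-c/d}.$$

The assumptions refer only to small marginals of the observed nodes. They permit cycles, higher-order interactions, hidden confounders within a component, a different mechanism on each edge, and identical graphs across components.

For a fixed network, take $B\ge p$. Assumption 4 is then vacuous, and Assumption 3 asks for one directed pair per component. In particular two nodes suffice for any $d$, whereas the rank condition of CCL needs $p^2-p\ge2d$.

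Assumption 3 quantifies the asymmetry assumed in CCL. For adjacent nodes of the forest model (2),

$$A^j_{ab}(s,t)=(\lambda^j_{ab}-\lambda^j_{ba})\big(\phi_j^{12}(s,t)-\phi_j^{12}(t,s)\big), \tag{4}$$

where $\phi_j^{12}$ is the mixed derivative. The asymmetry and rank conditions of CCL make this nonzero for some pair. If $\phi_j$ is real analytic, then $s\mapsto\int_{-1}^1A^j_{ab}(s,t)^2dt$ has finitely many zeros in $[-1,1]$, each of finite order. Thus (3) holds for large $B$.

Assumption 4 allows exponential decay at *any* rate on a graph of bounded degree, since only a large power of the coefficients has to be summable.

The example of Section 2 satisfies Assumptions 2–4 with $B$ independent of $p$. Its marginals, and its transitions along directed paths, are mixtures of unit normal densities with means in $[-2,2]$. A transition depends on its starting point only through its first Gaussian step. These facts give Assumption 2, and (4) gives Assumption 3. All transitions dominate a common measure of mass $\delta\in(0,1)$, so each node can be generated to ignore its parent with probability $\delta$. Outside an event of probability $4(1-\delta)^{t/2}$, sets $V_1,V_2$ at distance $t$ then agree with functions of disjoint independent variables. This gives Assumption 4 with $\theta^j_{ab}=(1-\delta)^{\operatorname{dist}_j(a,b)/2}$.

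With more samples the graphs can be recovered too, as proven in Supplementary Material B.

**Theorem 2.** *Let $p\ge3$, and add the following to Assumptions 1–4.*

5. *($\boldsymbol\lambda$) Each component follows (2) on a forest, with $\phi_j\in C^2$, $\lambda^j_{ab}\ge0$ and $\lambda^j_{ab}\lambda^j_{ba}=0$.*

6. *(Strength) The three-node densities obey the bounds of Assumption 2, on $\mathbb R^3$ and $[-1,1]^3$. On each edge of graph $j$, the maximum of $|A^j_{ab}|$ over $[-B^{-2},B^{-2}]^2$ is at least $\alpha>0$.*

*Then an estimator recovers all $d$ directed graphs exactly, up to their order and one global reversal of each, with probability at least $1-CM^{-c/d}-Cp^3e^{-n/C}$. Here $C=C(B,d,\alpha)$.*

Thus $O(\log p)$ samples suffice for causal discovery, although the mixing is nonparametric.

## 4 LOWER BOUNDS

Let $\mathcal R(n,p)$ be the infimum, over all estimators, of the largest expected error under Assumptions 1–4. The next theorem, proven in Supplementary Material C, shows that both terms in $M$ are unavoidable.

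**Theorem 3.** *There is an absolute constant $B_0$ such that the following hold for $B\ge B_0$.*

1. *(Components) For all $n\ge1$ and $p\ge2$, we have $\mathcal R(n,p)\ge C^{-1}M^{-4/d}$, where $C=C(d)$. This already holds for model (2) with known interactions and unknown directed matchings as graphs.*

2. *(Graphs) For the random matchings used in part 1, any estimated matching contains an expected fraction at most $(n+1)/\log(\lfloor p/2\rfloor+1)$ of the edges of a given component, even if $\mathbf f$ is known.*

Theorems 1 and 3 give (1). Let $n^*(\epsilon,p)$ be the least $n$ with $\mathcal R(n,p)\le\epsilon$. For small $\epsilon$ and every $p\ge(C/\epsilon)^{d/c}$,

$$\frac d4\log\frac1{C\epsilon}\ \le\ n^*(\epsilon,p)\ \le\ \Big\lceil\frac dc\log\frac C\epsilon\Big\rceil.$$

For fixed $p$, in contrast, at least $(C\epsilon)^{-d/4}/p$ samples are needed. When $n\to\infty$ with $n=o(\log p)$, the components are estimated consistently while almost all edges remain unknown.

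## 5 DISCUSSION

The cap $e^n$ is the price of not knowing the graphs. If the directed pairs are given, they can replace $\hat{\mathcal E}$, and the same proof gives the rate $(np)^{-c/d}$ for all $n\ge8K+8$. If they are not given, no network size makes a bounded number of samples sufficient.

The identity behind Theorem 1 also applies to the original classification task. The proof of CCL uses a formula for pair marginals (its Eq. 7) that is exact for adjacent nodes. Non-adjacent nodes of one tree are generally dependent although both of their weights vanish. We therefore give each pair its own score functions.

**Proposition 1.** *Let $\mathbf f,\mathbf h$ be $C^2$ diffeomorphisms of $\mathbb R^d$, and let the components be independent with positive $C^2$ pair densities. Suppose that, for each $j$, the points $s$ at which some $A^j_{ab}(s,\cdot)$ is not identically zero are dense in $\mathbb R$. If the softmax of scores $\sum_k\psi^k_{ab}(h_k(\mathbf x),h_k(\mathbf x'))$, with $\psi^k_{ab}\in C^2$, equals the posterior of the pair label, then $\mathbf h$ recovers the components up to permutation and scalar invertible maps.*

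Our results have limitations. The constant $c$ is small, so (1) determines the exponent only up to a factor depending on $B$. The uniform bounds in Assumptions 1–3 are stronger than their qualitative counterparts. The finite-sample guarantee concerns SCL and not the CCL classifier. We do not show that its optimization can be done efficiently, and we report no experiments.

## 6 CONCLUSION

For demixing a multimodal network with unknown graphs, the effective sample size is $\min\{np,e^n\}$, up to a constant power. In a large network, learning the components takes of order $d\log(1/\epsilon)$ samples, while learning the graphs takes of order $\log p$. Causal structure can thus determine the representation well before that structure can be discovered.

## A PROOF OF THEOREM 1

Constants $C$ depend only on $B$ and $d$, and may change between lines. For $n<8K+8$ the claim follows from $\operatorname{err}\le1$, so assume $n\ge8K+8$.

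Put $\theta_{ab}=\max_j\theta^j_{ab}$ and $\vartheta_{ab}=\theta_{ab}^B$, so that $\sum_b\vartheta_{ab}\le dB$. Let $Y_1,Y_2$ be bounded by one and depend on at most $4K+4$ samples, through node sets $V_1,V_2$ with $|V_1|+|V_2|\le4$. Total variation is subadditive over independent components and samples, so

$$|\operatorname{Cov}(Y_1,Y_2)|\le C\max_{a\in V_1,\,b\in V_2}\theta_{ab}. \tag{5}$$

This also holds if the sets intersect, because $\theta_{aa}=1$.

**Screening**

**Lemma 1.** *There are $\gamma=\gamma(B)>0$ and a finite family $\mathcal F=\mathcal F(B,d)$ of $[0,1]$-valued functions such that every $j$-directed pair has $|\operatorname{Cov}(F(\mathbf x_a),G(\mathbf x_b))|\ge3\gamma$ for some $F,G\in\mathcal F$.*

*Proof.* Consider the 1-Lipschitz functions $\mathbb R\to[0,1]$ vanishing outside $[-1,1]$. We claim that for some $\gamma(B)>0$, every $j$-directed pair admits two of them with $|\operatorname{Cov}(\xi(s_{aj}),\xi'(s_{bj}))|\ge4\gamma$.

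Otherwise there is a sequence of admissible directed densities along which all these covariances tend to zero. By Arzelà–Ascoli, a subsequence converges in $C^2([-1,1]^2)$ to some $\rho\ge1/B$. For any such test functions, the $2\times2$ matrix $(\iint\rho\,\xi_i\otimes\xi'_k)_{i,k}$ is a limit of matrices of rank at most one, so its determinant vanishes. Concentrating the test functions gives $\rho(s,t)\rho(s',t')=\rho(s,t')\rho(s',t)$. Hence the asymmetry of $\rho$ is zero, which contradicts (3) with $I=[-1,1]$.

The functions $\xi\circ g_j$ and $\xi'\circ g_j$ are $B$-Lipschitz, and $\mathbb E|\mathbf x_a|\le dB^2$. By Markov's inequality and Arzelà–Ascoli on a large ball, one finite family $\mathcal F$ approximates all $B$-Lipschitz $[0,1]$-valued functions to within $\gamma/2$ in $L^1$, under every admissible law of $\mathbf x_a$. Replacing both functions by their approximations changes the covariance by at most $\gamma$. ∎

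By Hoeffding's inequality, each covariance estimate errs by $\gamma$ or more with probability at most $2e^{-2n_1\gamma^2}\le Ce^{-n\gamma^2/2}$. By (5), at most $Cp$ pairs have a covariance exceeding $\gamma$ in absolute value. Therefore

$$\mathbb E|\hat{\mathcal E}|\le Cp+Cp^2e^{-n\gamma^2/2}. \tag{6}$$

Let $\mathcal G$ be the event that, for each $j$, at least half of the $j$-directed pairs are retained. Markov's inequality gives $\mathbb P(\mathcal G^c)\le Ce^{-n\gamma^2/2}\le CM^{-2\beta}$.

**Cancellation** We have $|r_a|\le1$, $\mathbb Er_a=0$ and

$$\mathbb E\,r_ar_b=\frac4{|\mathcal F|^2}\sum_{F,G\in\mathcal F}\operatorname{Cov}(F(\mathbf x_a),G(\mathbf x_b))^2.$$

By (5) and Lemma 1, the weights $w_{ab}=\mathbb ER_aR_b=(\mathbb Er_ar_b)^K$ satisfy

$$0\le w_{ab}\le C\vartheta_{ab}^2,\qquad\frac1p\sum_{a\ne b}w_{ab}\le C,\qquad w_{ab}\ge C^{-1}\ \text{ on directed pairs}. \tag{7}$$

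**Lemma 2.** *Let $|\Phi|\le1$ be a fixed function of eight grid points. Let $\Phi_{ab}$ be its value at the rounded observations of $a,b$ in the last quadruple of a block. Then*

$$\hat\mu(\Phi)=\frac1{n_2p}\sum_{\text{blocks}}\sum_{(a,b)\in\hat{\mathcal E}}R_aR_b\Phi_{ab}\qquad\text{satisfies}\qquad\mathbb E\big|\hat\mu(\Phi)-\mathbb E[\hat\mu(\Phi)\mid\hat{\mathcal E}]\big|\le CM^{-\beta}.$$

*Proof.* The blocks are independent of each other and of $\hat{\mathcal E}$. In one block, put $Y_{ab}=R_aR_b\Phi_{ab}$. The last quadruple is independent of the $R$'s, so

$$|\operatorname{Cov}(Y_{ab},Y_{a'b'})|\le|\mathbb E\,r_ar_br_{a'}r_{b'}|^K+w_{ab}w_{a'b'}.$$

Regard $a,b,a',b'$ as four positions, with repeated nodes allowed. For each position take its largest coefficient $\theta$ with another position, and let $\nu$ be the smallest of these four numbers. Separating that position in (5) gives $|\mathbb Er_ar_br_{a'}r_{b'}|\le C\nu$, since each $r$ has mean zero.

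The graph joining positions with $\theta\ge\nu$ has no isolated vertex. It therefore contains a perfect matching or a three-edge star. Since $K\ge4B$,

$$|\operatorname{Cov}(Y_{ab},Y_{a'b'})|\le C\big(\vartheta_{ab}^2\vartheta_{a'b'}^2+\vartheta_{aa'}\vartheta_{bb'}+\vartheta_{ab'}\vartheta_{ba'}+\Sigma\big), \tag{8}$$

where $\Sigma$ is the sum of the four star products, such as $\vartheta_{ab}\vartheta_{aa'}\vartheta_{ab'}$.

By (5), the covariance is also at most $C\Theta$, where $\Theta=\max\{\theta_{aa'},\theta_{ab'},\theta_{ba'},\theta_{bb'}\}$. For nonnegative numbers, $\min(x+y,z)\le\sqrt{xz}+y$. We may therefore replace the first term in (8) by $\vartheta_{ab}\vartheta_{a'b'}\Theta^{1/2}$.

Now sum over $(a,b),(a',b')\in\hat{\mathcal E}$, using $\sum_b\vartheta_{ab}\le dB$. The two middle terms contribute at most $C|\hat{\mathcal E}|$, and the stars at most $Cp$. By Jensen's inequality, the modified first term contributes at most

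$$C\sum_{a,a'}\vartheta_{aa'}^{1/(2B)}\le Cp^{2-1/(2B)}.$$

Together with (6), this gives

$$\mathbb E\operatorname{Var}(\hat\mu(\Phi)\mid\hat{\mathcal E})\le\frac Cn\big(e^{-n\gamma^2/2}+p^{-1/(2B)}\big)\le CM^{-2\beta}.\qquad∎$$

**Uniform Control of the Contrast** Let $J=\mathbb E[\hat J\mid\hat{\mathcal E}]$. For $\mathbf h\in\mathcal H$ and $\omega\in\Omega$, the quantity $\Gamma_{ab}(\mathbf h,\omega)$ is a function of eight grid points, the same function for all pairs, bounded by $C\tau^{-8d-4}$. It vanishes unless all eight points lie in a fixed ball of radius $C$. Hence it is a combination of the indicators of a fixed set of at most $C\tau^{-32d}$ tuples. Applying Lemma 2 to each indicator gives

$$\mathbb E\sup_{\mathcal H\times\Omega}|\hat J-J|\le C\tau^{-40d-4}M^{-\beta}=C\tau^2. \tag{9}$$

With $\mathbf u=\mathbf g\circ\mathbf h^{-1}$, the density of $(\mathbf h(\mathbf x_a),\mathbf h(\mathbf x_b))$ is

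$$q^{\mathbf h}_{ab}(\mathbf y,\mathbf z)=|\det D\mathbf u(\mathbf y)|\,|\det D\mathbf u(\mathbf z)|\prod_i\rho^i_{ab}(u_i(\mathbf y),u_i(\mathbf z)). \tag{10}$$

Its $C^3$ norm is at most $C$. Put $\bar q^{\mathbf h}_{ab}=\mathbb E\varphi_1$. Independence within a quadruple gives

$$J(\mathbf h,\omega)=\frac1p\sum_{\hat{\mathcal E}}w_{ab}\sum_{k\ne l}T_{kl}[\bar q^{\mathbf h}_{ab}](\omega)^2.$$

We claim that $\|\bar q^{\mathbf h}_{ab}-q^{\mathbf h}_{ab}\|_{C^2}\le C\tau$. Without rounding, this is the usual mollification bound. Rounding changes a derivative of $\varphi_1$ of order at most two by at most $C\tau^4\tau^{-2d-3}$. At a given $\omega$, it does so only on an event of probability at most $C\tau^{2d}$. This proves the claim, and so $|T_{kl}[\bar q^{\mathbf h}_{ab}]-T_{kl}[q^{\mathbf h}_{ab}]|\le C\tau$.

For $\mathbf h=\mathbf g$, the density (10) is a product over components. Thus $T_{kl}[q^{\mathbf g}_{ab}]=0$ for $k\ne l$, and $J(\mathbf g,\omega)\le C\tau^2$ by (7). The definition of $\hat{\mathbf h}$ and (9) now give

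$$\mathbb E\eta^2\le C\tau^2,\qquad\text{where}\quad\eta^2=\sup_{\omega\in\Omega}\frac1p\sum_{\hat{\mathcal E}}w_{ab}\sum_{k\ne l}T_{kl}[q^{\hat{\mathbf h}}_{ab}](\omega)^2. \tag{11}$$

**From a Small Contrast to the Components** Let $\mathbf v=\hat{\mathbf h}\circ\mathbf f$ and $U(\mathbf s)=D\mathbf v(\mathbf s)^{-1}$. The map $U$ is $C$-Lipschitz, and its singular values lie in $[B^{-2},B^2]$. For $\mathbf s,\mathbf t\in Q$, put $\mathbf y=\mathbf v(\mathbf s)$, $\mathbf z=\mathbf v(\mathbf t)$ and $q=q^{\hat{\mathbf h}}_{ab}$. Both $(\mathbf y,\mathbf z)$ and $(\mathbf z,\mathbf y)$ lie in $\Omega$, and $q\ge C^{-1}$ at both points. Since $T_{kl}[q]=q^2\partial_{y_k}\partial_{z_l}\log q$, differentiating (10) gives

$$\frac{T_{kl}[q]}{q^2}(\mathbf y,\mathbf z)-\frac{T_{lk}[q]}{q^2}(\mathbf z,\mathbf y)=\sum_iA^i_{ab}(s_i,t_i)\,U_{ik}(\mathbf s)\,U_{il}(\mathbf t). \tag{12}$$

Suppose that $\mathbf s$ and $\mathbf t$ differ only in coordinate $j$. Each $A^i_{ab}$ vanishes on the diagonal, so only the term $i=j$ survives. Put $\Lambda_j=p^{-1}\sum_{\hat{\mathcal E}}w_{ab}(A^j_{ab})^2$. Squaring (12) and summing with weights gives

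$$\Lambda_j(s_j,t_j)\,U_{jk}(\mathbf s)^2\,U_{jl}(\mathbf t)^2\le C\eta^2\qquad(k\ne l). \tag{13}$$

Set $\delta=\tau^{2/(B+2)}$ and $\zeta=\eta\delta^{-B/2}+\delta$. By (11), $\mathbb E\zeta\le C\delta$.

Work on $\mathcal G$, and fix $\mathbf s\in Q$ and $j$. Apply (3) and (7) to an interval of length $\delta$ containing $s_j$. This gives $s_j',t_j\in[-1,1]$ with $|s_j'-s_j|\le\delta$ and $\Lambda_j(s_j',t_j)\ge\delta^B/C$. Let $\mathbf s'$ and $\mathbf t$ be $\mathbf s$ with coordinate $j$ replaced by these two values.

Some $l$ has $|U_{jl}(\mathbf t)|\ge C^{-1}$. By (13) at $(\mathbf s',\mathbf t)$ and the Lipschitz bound,

$$|U_{jk}(\mathbf s)|\le C\zeta\qquad\text{for all }k\ne l. \tag{14}$$

Suppose that $\zeta$ is below a small constant depending on $B$ and $d$. The remaining entry of row $j$ then has absolute value at least $1/(2B^2)$. Its position $\sigma(j)$ is constant on $Q$ by continuity. The map $\sigma$ is a permutation, since otherwise some column of $U$ would have norm at most $C\zeta<B^{-2}$.

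Thus $U$ is within $C\zeta$ of a scaled permutation matrix with scales between $C^{-1}$ and $C$ in absolute value. Inverting gives, on $Q$,

$$|\partial_jv_{\sigma(j)}|\ge C^{-1},\qquad|\partial_iv_{\sigma(j)}|\le C\zeta\quad(i\ne j).$$

Let $\mathbf e_j$ be the $j$th unit vector. The function $t\mapsto v_{\sigma(j)}(t\mathbf e_j)$ on $[-1,1]$ is strictly monotone, and its inverse extends to a strictly monotone $C$-Lipschitz function $\kappa_j$ on $\mathbb R$. Also $|v_{\sigma(j)}(\mathbf s)-v_{\sigma(j)}(s_j\mathbf e_j)|\le C\zeta$ on $Q$. Hence $\operatorname{err}(\hat{\mathbf h})\le C\zeta$. For larger $\zeta$, this inequality follows from $\operatorname{err}\le1$. Therefore

$$\mathbb E\operatorname{err}(\hat{\mathbf h})\le C\delta+\mathbb P(\mathcal G^c)\le CM^{-c/d},\qquad c=\frac{2\beta}{43(B+2)}.\qquad∎$$

**Proof of Proposition 1** Define $\mathbf u$, $\mathbf v$ and $U$ from $\mathbf h$ as above. By Bayes' rule, the scores of the labels $(a,b)$ and $(b,a)$ differ by a constant plus

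$$\sum_i\log\frac{\rho^i_{ab}(u_i(\mathbf y),u_i(\mathbf z))}{\rho^i_{ab}(u_i(\mathbf z),u_i(\mathbf y))}.$$

For $k\ne l$, the operator $\partial_{y_k}\partial_{z_l}$ annihilates the scores, so the right side of (12) vanishes. Take $\mathbf t$ equal to $\mathbf s$ outside coordinate $j$, with $A^j_{ab}(s_j,t_j)\ne0$. As in (14), row $j$ of $U(\mathbf s)$ has only one nonzero entry. This holds for a dense set of $\mathbf s$, and hence everywhere. By continuity and invertibility, the positions of these entries form a fixed permutation, which proves the claim. ∎

## B PROOF OF THEOREM 2

Constants may now depend on $\alpha$. Let $O=\{|\mathbf x|\le1/B\}$. Then $\mathbf g(O)$ lies in $Q$ and contains the ball of radius $B^{-2}$ about zero. Put $\epsilon_0=\alpha/(32B^4)$.

For distinct nodes $a,b,m$, consider the log-density of $(\mathbf x_a,\mathbf x_b,\mathbf x_m)$ at $(\mathbf x,\mathbf x',0)$. Let $N_{abm}(\mathbf x,\mathbf x')$ be its matrix of mixed derivatives in $\mathbf x$ and $\mathbf x'$. Define $A^i_{abm}$ like $A^i_{ab}$, using the three-node density of component $i$ with third argument zero. With $\mathbf s=\mathbf g(\mathbf x)$ and $\mathbf t=\mathbf g(\mathbf x')$, the chain rule gives

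$$D\hat{\mathbf h}(\mathbf x)^{-\top}\big[N_{abm}(\mathbf x,\mathbf x')-N_{abm}(\mathbf x',\mathbf x)^\top\big]D\hat{\mathbf h}(\mathbf x')^{-1}=U(\mathbf s)^\top\operatorname{diag}_i\big(A^i_{abm}(s_i,t_i)\big)\,U(\mathbf t). \tag{15}$$

Estimate the observed three-node densities with a smooth compactly supported kernel and a small constant bandwidth. Their $C^3$ norms are bounded, so the bias in $C^2$ is at most $C$ times the bandwidth. Hoeffding's inequality on a finite net then gives any prescribed constant accuracy in $C^2(O^3)$, for all triples, with probability at least $1-Cp^3e^{-n/C}$. The densities are bounded below on $O^3$, so the same is true of the resulting estimates of $N_{abm}$.

By Supplementary Material A and Markov's inequality, with probability at least $1-CM^{-c/d}$ the event $\mathcal G$ holds and $\zeta$ is below any prescribed constant.

Fix $k=\sigma(j)$, and let $\hat Z_{abm}$ be the estimated $(k,k)$ entry of (15). By (14), the constants can be chosen so that, on these events, $\hat Z_{abm}$ is within $\epsilon_0$ on $O^2$ of

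$$Z_{abm}=U_{jk}(\mathbf s)\,U_{jk}(\mathbf t)\,A^j_{abm}(s_j,t_j).$$

If $a,b$ are adjacent in forest $j$, then every $m$ is separated from one of them by the other. Thus $A^j_{abm}=A^j_{ab}$, and $\sup|Z_{abm}|\ge\alpha/(4B^4)=8\epsilon_0$ for all $m$. If they are not adjacent, some $m$ separates them, and $Z_{abm}=0$. The edges are therefore exactly the pairs with $\min_m\sup|\hat Z_{abm}|>4\epsilon_0$.

On an edge, (4) gives $Z_{abm}=(\lambda^j_{ab}-\lambda^j_{ba})W$, where the function $W$ is common to all edges of the forest. Choose one edge, any $m$, and a point maximizing $|\hat Z_{abm}|$. At this point $|W|\ge\frac34\sup|W|$, so every edge has $|Z_{abm}|\ge6\epsilon_0$ there. The signs of the estimates at this point give the signs of all $\lambda^j_{ab}-\lambda^j_{ba}$, up to one common sign. By Assumption 5, these are the orientations. ∎

## C PROOF OF THEOREM 3

**Latent Components** Fix a smooth, even, positive density $\pi$ on $\mathbb R$ that is constant on $[-1,1]$ and has bounded derivatives and a finite first moment. Let $m=\lfloor p/2\rfloor$. Independently for each component, match the nodes $1,\dots,m$ to the nodes $m+1,\dots,2m$ uniformly at random. The matchings are shared by all samples. Given the matchings, matched pairs are independent with density

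$$\pi(s)\pi(t)\big(1+\tfrac12\sin s\,\sin2t\big).$$

Any remaining node is independent with density $\pi$. Every node then has marginal $\pi$.

This is model (2) with weights in $\{0,1\}$ and an analytic interaction. On an edge, $A^j_{ab}(0,t)=\cos2t-\cos t$, so (3) holds for large $B$. Assumption 4 holds with $\theta^j_{ab}=1$ for equal or matched nodes and $\theta^j_{ab}=0$ otherwise. Thus every realization of the matchings satisfies Assumptions 2–4 for an absolute constant $B_0\ge2$.

**Information Bound** Let $\bar P$ be the law of the $n$ latent samples, averaged over the matchings, and let $P_0=\pi^{\otimes npd}$. We show that

$$\operatorname{KL}(\bar P\,\|\,P_0)\le2dM. \tag{16}$$

The divergence adds over components, so consider one. Convexity bounds its divergence by $mn\log(3/2)\le np$.

For a bound free of $p$, we use the second-moment calculation for broken samples (Bai and Hsing, 2005). Over $n$ samples, a matched pair has likelihood ratio $\prod_{i\le n}(1+\frac12\sin s_i\sin2t_i)$. As a kernel on $L^2(\pi^{\otimes n})$, it has nonzero squared singular values $x_S=\varrho^{|S|}$, indexed by $S\subset\{1,\dots,n\}$, for some $0<\varrho\le1/4$.

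The inner product under $P_0$ of the likelihood ratios of two matchings factorizes over the cycles of their relative permutation. A cycle of length $\ell$ contributes $\sum_Sx_S^\ell$. By the cycle index formula, the average over permutations is the coefficient of $z^m$ in

$$\exp\Big(\sum_{\ell\ge1}\frac{z^\ell}{\ell}\sum_Sx_S^\ell\Big)=\frac1{1-z}\prod_{S\ne\emptyset}\frac1{1-zx_S}.$$

This coefficient is at most $\prod_{S\ne\emptyset}(1-x_S)^{-1}$. The divergence is at most the logarithm of the second moment of the likelihood ratio, hence at most $\frac43(1+\varrho)^n\le2e^n$. This proves (16).

**Mixing Functions** For $\tau\le1/5$, now a free parameter, choose $L\ge\tau^{-d}/C$ disjoint closed balls of radius $\tau$ inside $(0,1/2)^d$. Let $\chi$ be smooth, equal to one on $[0,1/4]$ and to zero on $[3/4,\infty)$. In the ball centered at $\mathbf z$, define a twist that rotates the first two coordinates of $\mathbf x-\mathbf z$ through the angle

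$$\delta_0\tau^3\chi(|\mathbf x-\mathbf z|^2/\tau^2).$$

A twist rotates each sphere about $\mathbf z$, so it preserves volume, and its inverse is the opposite twist. The $k$th derivatives of its displacement are at most $C\delta_0\tau^{4-k}$ for $k\le4$.

For $\iota\in\{0,1\}^L$, let $\mathbf g_\iota$ apply the twists selected by $\iota$. For small $\delta_0=\delta_0(d)$, all these maps belong to $\mathcal H$. They preserve $Q$ and $\pi^{\otimes d}$, and they fix the coordinate axes pointwise. For a suitable $\epsilon=\tau^4/C\le1/4$, any two of them differ by more than $4\epsilon$ in some coordinate at some point of $(0,1/2)^d$.

We claim that no $\mathbf h$ has error below $\epsilon$ for two distinct maps $\mathbf g,\mathbf g'$ of this family. Suppose it does, and fix $j$. Some coordinate $h_*$ of $\mathbf h$ then has monotone transforms within less than $\epsilon$ of $g_j$ and of $g_i'$ on $Q$, for some $i$.

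For $\mathbf x\in Q$ with $|g_j(\mathbf x)|\le1/2$, put $\mathbf x^\pm=(g_j(\mathbf x)\pm2\epsilon)\mathbf e_j$. By monotonicity, $h_*(\mathbf x)$ lies between $h_*(\mathbf x^-)$ and $h_*(\mathbf x^+)$. Hence $g_i'(\mathbf x)$ is within $2\epsilon$ of the interval with endpoints $g_i'(\mathbf x^\pm)$. If $i\ne j$, both endpoints are zero, and $\mathbf x=\mathbf e_i$ gives a contradiction. So $i=j$, and $|g_j'-g_j|\le4\epsilon$ on $(0,1/2)^d$. As $j$ was arbitrary, this contradicts the separation and proves the claim.

**Part 1** Draw $\iota$ uniformly and take $\mathbf f=\mathbf g_\iota^{-1}$. Every such mixing preserves $P_0$. By (16), the mutual information between $\iota$ and the data is at most $2dM$. By Fano's inequality, any guess of $\iota$ is wrong with probability at least

$$1-\frac{2dM+\log2}{L\log2}.$$

This is at least $1/2$ for $\tau=(C'M)^{-1/d}$ with $C'=C'(d)$ large. An estimate with error below $\epsilon$ determines $\iota$. Hence $\mathcal R(n,p)\ge\epsilon/2\ge C^{-1}M^{-4/d}$.

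**Part 2** With $\mathbf f$ known, the mutual information between the matching of one component and the data is at most $mn\log(3/2)\le mn$. Let $H$ be the number of edges it shares with an estimated matching, which we may take to be a perfect matching between the two node sets.

If the estimate were independent of the truth, $H$ would count the fixed points of a uniform permutation. Its moment generating function would then be $\sum_{k\le m}(e^t-1)^k/k!\le\exp(e^t-1)$ for $t\ge0$. The variational inequality $\mathbb E_PY\le\operatorname{KL}(P\|P')+\log\mathbb E_{P'}e^Y$ therefore gives

$$t\,\mathbb EH\le mn+e^t-1.$$

Taking $t=\log(m+1)$ yields $\mathbb EH/m\le(n+1)/\log(m+1)$. ∎

## D RELATED WORKS

**Identifiability from Dependence** The model and the use of asymmetric interactions are due to Morioka and Hyvärinen (2023). Mixed derivatives of a pair log-density were used for demixing by Hyvärinen and Morioka (2017), Hälvä et al. (2021), and Schell and Oberhauser (2023), and identity (12) belongs to that tradition. Hälvä et al. (2021, 2024) already allow general dependence between locations, and Morioka and Hyvärinen (2024) allow interactions across components. Our contribution is the sample complexity, uniformly in the size of a network whose graphs are unknown.

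**Finite-Sample Nonlinear ICA** Lyu and Fu (2022) and Jiang (2026) give finite-sample analyses for independent draws of an observation together with an informative auxiliary variable. In our setting the natural auxiliary variable is a neighboring node, and its identity may be impossible to learn. The term $e^n$ in (1) arises from this difficulty.

**Unknown Correspondences** Bai and Hsing (2005) studied paired data whose pairing has been lost, and our information bound uses their calculation. Elimelech and Huleihel (2023) and Jiao et al. (2025) study when dependence can be detected in such data, which can happen without recovery of the pairing. Theorem 1 goes from detection to estimation of a nonparametric map, with heterogeneous and dependent edges. The mean of $r_ar_b$ is a Hilbert–Schmidt dependence measure (Gretton et al., 2005). Screening on one part of a sample and analyzing another follows Wasserman and Roeder (2009). The twists in Supplementary Material C are measure-preserving maps of the kind used by Hyvärinen and Pajunen (1999).
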